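\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{A Sharp Threshold for Transfer in Multi-Task Optimization on Spin Glass Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto multi-task learning is often split into weighted-sum subproblems that exchange model parameters. The exchange presumes that nearby weights admit nearby good models. This paper determines how good such models can be in a standard model of nonconvex losses. There are $m$ tasks and one shared task, with independent spherical spin glass losses on the unit ball of $\R^d$, where $m\to\infty$ and $m=o(d)$. We compute the best loss that a continuous map from weights to models can guarantee at every weight, with unlimited computation. This value is approached by globally minimizing the shared loss once, on a sphere of suitable radius, and then fine-tuning with a Lipschitz iteration. No continuous map does better, whatever its modulus of continuity, and neither does the best of $o(m)$ such maps. In contrast, $m$ maps reach the global optimum. The same value is the exact limit of Lipschitz fine-tuning after arbitrary pre-training on the shared task. For homogeneous losses of a common degree at least three, we find a critical task correlation, about $0.92$ for cubic losses. Below it, continuous maps cannot improve at every weight on what an efficient algorithm achieves for each subproblem alone. Above it, they can.
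\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ulti}-task learning (MTL) fits one set of parameters to several losses. When the losses conflict, the useful output is a collection of models with different trade-offs \cite{sener,pmtl}. A common way to obtain it is to assign a scalar subproblem to each weight vector \cite{moead}.

Multi-task optimization solves these subproblems together. Its premise is that subproblems with nearby weights have nearby good solutions, so that parameters can usefully pass between them. Bai, Gupta and Ong \cite{bai} built their MT$^2$O method on this premise and analyzed it for strongly convex losses. For neural networks, they explained the observed gains by suggesting that transfer helps the subproblems avoid poor local optima.

In a rugged landscape, the premise and the hoped-for benefit are in tension. The deepest minima can move far when the weights change slightly \cite{chensen}, so keeping neighbors close may force all models into shallow regions. On the other hand, a deep minimum of a component common to all subproblems needs to be found only once. Two questions follow. How good can a family of models be if it respects the premise? And how closely must the subproblems be related before such a family beats separate training?

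In this paper, we answer both questions for spherical spin glass losses, with one shared task and $m$ further independent tasks, as $m\to\infty$ with $m=o(d)$. We call the negative of the training loss the \emph{score}. The paper makes three contributions.
\begin{itemize}
\item We compute the best score $E_*$ that a continuous map from weights to models can guarantee at all weights (Theorem~\ref{main}). A Lipschitz map comes arbitrarily close to it, after one global optimization of the shared task. The converse places no limit on computation or on the modulus of continuity, and it holds for the best of $o(m)$ maps. With $m$ maps the global optimum is reached.
\item For homogeneous losses of a common degree $r\ge3$, we prove that $E_*$ exceeds the algorithmic threshold of a single subproblem exactly when the task correlation exceeds an explicit critical value (Theorem~\ref{pure}).
\item We bound the worst score of any dense population with close neighbors. This covers multi-task gradient descent with a small step size while transfer is active (Corollary~\ref{pop}). We also show that $E_*$ is the exact limit of Lipschitz fine-tuning after arbitrary pre-training on the shared task (Theorem~\ref{fine}).
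\end{itemize}

Section II reviews earlier work and Section III sets up the model. Section IV states and proves the main theorem. Section V gives its applications, and Section VI concludes.

\section{Background}

\subsection{Pareto Multi-Task Learning and Multi-Task Optimization}

MTL was treated as a multi-objective problem in \cite{sener}, and \cite{pmtl} sought a spread of trade-offs. Sharing solutions between neighboring weights is central to \cite{moead}, and \cite{bai} does so by averaging parameters during gradient descent. Hypernetworks \cite{navon} instead represent the whole family by one continuous function of the weights. Existing guarantees include approximation of the solution map under strong convexity \cite{dong} and stationarity of a computed front without convexity \cite{lapucci}. They do not determine the loss that a continuous family can reach in a nonconvex landscape.

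\subsection{Random Nonconvex Landscapes}

Spherical spin glasses are Gaussian random polynomials, and they have served as an idealized model of neural network losses \cite{choromanska}. Their limiting optimum $\OPT$ is known \cite{abc,chensen,jt}. Subag's Hessian method \cite{subag} reaches a value $\ALG$ in polynomial time, and $\ALG$ is often smaller than $\OPT$.

Overlap gap arguments along paths of correlated instances keep stable algorithms away from $\OPT$ \cite{gjw}. The closest work to ours is that of Huang and Sellke \cite{hs1,hs2,hs3}. They proved that $\ALG$ is the exact limit for algorithms that are Lipschitz in all the random coefficients. Sellke \cite{sellke} extended this to constant-degree polynomial algorithms for homogeneous models. Sharp Lipschitz thresholds have since been studied for other random problems \cite{hss,ms}. The argument of \cite{hs1,hs2} requires the overlaps between outputs to concentrate, which continuity alone does not provide.

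We use several ideas from these papers. Our construction reveals the loss gradually, following the information schedule of \cite{hs2}. When the shared task is linear, our formula reduces to their formula with an external field. Control of the Hessian spectrum at all points at once comes from \cite{subag}. What is new is the threshold for a nonconvex shared task that may be exploited without restriction, its phase transition, and a converse for arbitrary continuous maps.

\subsection{Topological Obstructions}

Smale \cite{smale} bounded the complexity of root finding by counting the continuous pieces needed to select a solution. We count such pieces for approximate optimization. Our proof bounds the topological dimension of a set through the Morse indices of an exhaustion function, as Andreotti and Frankel did \cite{af}. It then uses the configuration space method behind the topological Tverberg theorem \cite{bss,matousek}.

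\section{Preliminaries}

\subsection{Casting Multi-Task Learning as a Family of Random Landscapes}

A \emph{mixture} is a polynomial $\zeta(q)=\sum_{r\ge1}c_r^2q^r$. A \emph{field} with mixture $\zeta$ is
\begin{align*}
H(\theta)=d^{-1/2}\sum_r c_r\langle G^{(r)},\theta^{\otimes r}\rangle,\qquad\theta\in\R^d,
\end{align*}
where all entries of the tensors $G^{(r)}$ are independent standard Gaussians. Thus $\E H(\theta)H(\theta')=\zeta(\langle\theta,\theta'\rangle)/d$.

Fix mixtures $\xi_0$ and $\xi_1$ with $\xi_1\not\equiv0$, and put $\xi=\xi_0+\xi_1$. Let $H_0,\dots,H_m$ be independent fields, where $H_0$ has mixture $\xi_0$ and the others have mixture $\xi_1$. Task $j$ has loss $L^j=-H_j$, and models lie in the closed unit ball $\B\subset\R^d$. Task $0$ is shared by all subproblems. The other tasks receive weights from
\begin{align*}
\Lambda=\{\lambda\in\R^m:\lambda\ge0,\ \|\lambda\|=1\}.
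\end{align*}
Subproblem $\lambda$ minimizes $L^0+\sum_j\lambda^jL^j$. Equivalently, it maximizes the score
\begin{align*}
F(\lambda,\theta)=H_0(\theta)+\sum_{j=1}^m\lambda^jH_j(\theta).
\end{align*}
For every $\lambda\in\Lambda$ this is a field with mixture $\xi$, so scores at different weights are comparable. If $\xi_0\equiv0$, the subproblems are, up to scale, all weighted sums of $m$ independent tasks.

Throughout, $d\to\infty$ and $m=o(d)$, and ``w.h.p.'' means with probability tending to one. The letter $C$ denotes constants that depend only on the mixtures. We write $X\approx X'$ if, for every $\eta>0$, there is $c>0$ with $\mathbb P(|X-X'|>\eta)\le e^{-cd}$ for all large $d$.

\subsection{Recasting Transfer as Continuous Selection}

If neighboring subproblems hold similar models, interpolating between them gives a continuous family of almost equal quality. Section V-B makes this precise. We therefore study the following quantity.

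\begin{definition}[Selections]
A selection is a continuous map $\vartheta:\Lambda\to\B$. The score guaranteed by $n$ selections is
\begin{align*}
\mathcal E_n=\sup_{\vartheta_1,\dots,\vartheta_n}\ \min_{\lambda\in\Lambda}\ \max_{i\le n}F(\lambda,\vartheta_i(\lambda)).
\end{align*}
\end{definition}

The supremum is taken after all losses have been drawn. Hence $\mathcal E_1$ bounds the worst score of every continuous hypernetwork, regardless of its size or training. Larger $n$ allows several hypernetworks, or several groups of subproblems with transfer only inside each group.

\subsection{Basic Estimates}

We use Gaussian concentration and the Sudakov--Fernique and Hanson--Wright inequalities in their standard forms \cite{vershynin}. Derivatives are measured in operator norm.

\begin{lemma}\label{reg}
Let $H_1,\dots,H_b$, with $b\le d$, be independent fields with a common mixture. With probability at least $1-e^{-d}$,
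\begin{align*}
\Big\|\nabla^a\sum_jv^jH_j(\theta)\Big\|\le C\|v\|\qquad\text{for all }v\in\R^b,\ \|\theta\|\le2,\ 0\le a\le3.
\end{align*}
\end{lemma}
\begin{proof}
Consider the multilinear form $d^{-1/2}\sum_jv^j\langle G_j^{(r)},x_1\otimes\cdots\otimes x_r\rangle$ on unit vectors. Its norm is at most twice its largest absolute value on a product of $1/(2r+2)$-nets. This product has at most $(4r+5)^{(r+1)d}$ points, and each value is $N(0,1/d)$. A union bound bounds the norm by a constant, and the derivative bounds follow.
\end{proof}

For every mixture, the expected maximum of the field on the unit sphere converges \cite{chensen,jt}. (By rotation invariance, a degree-one term acts as the external field of those papers.) Let $\GS(q)$ be the limit of $\E\max_{\|\theta\|^2=q}H_0(\theta)$. By Lemma~\ref{reg}, $\GS$ is continuous on $[0,1]$. Concentration and nets of size $e^{o(d)}$ then give a constant $\OPT$, depending only on $\xi$, such that
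\begin{align}\label{gs}
\sup_{0\le q\le1}\Big|\max_{\|\theta\|^2=q}H_0(\theta)-\GS(q)\Big|\approx0,\qquad
\sup_{\lambda\in\Lambda}\Big|\max_{\theta\in\B}F(\lambda,\theta)-\OPT\Big|\approx0 .
\end{align}

Next, fix $\theta$ with $\|\theta\|^2=q$, and let $H$ have mixture $\zeta$. Differentiating the covariance shows that the gradient and Hessian restricted to $\theta^\perp$ are independent, with
\begin{align}\label{law}
\nabla H(\theta)|_{\theta^\perp}\sim N(0,\zeta'(q)I/d),\qquad
\nabla^2H(\theta)|_{\theta^\perp}\sim\sqrt{\zeta''(q)}\,W .
\end{align}
Here $W$ is from the Gaussian orthogonal ensemble, normalized by $\E(u^TWu)(u'^TWu')=2\langle u,u'\rangle^2/d$. Let $\mu$ be the semicircle law on $[-2,2]$. The next lemma follows the argument of \cite{subag}.

\begin{lemma}\label{semi}
For a field $H$ with mixture $\zeta$ and a fixed polynomial $P$,
\begin{align*}
\sup_{\theta\in\B}\Big|\frac1d\tr P(\nabla^2H(\theta))-\int P\big(\sqrt{\zeta''(\|\theta\|^2)}\,x\big)\,d\mu(x)\Big|\approx0 .
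\end{align*}
\end{lemma}
\begin{proof}
By Lemma~\ref{reg}, we may replace $P$ by a compactly supported Lipschitz function that agrees with it on a large interval. Fix $\theta$. By interlacing, restricting the Hessian to $\theta^\perp$ changes the normalized trace by $O(1/d)$. By \eqref{law}, Wigner's theorem and concentration of the spectral measure \cite{agz}, a fixed deviation has probability at most $e^{-cd^2}$, uniformly in $\theta$. This allows a union bound over a net of $\B$ with small fixed mesh. Lemma~\ref{reg} and Weyl's inequality extend the estimate to all of $\B$.
\end{proof}

\section{The Transfer Threshold and its Theoretical Analysis}

\subsection{The Threshold}

For $0\le q<1$, define
\begin{align*}
s(q)=\inf_{q<t\le1}\frac{\xi'(t)-\xi_0'(q)}{t-q},\qquad
S_q(t)=\max\{s(q),\xi''(t)\},\qquad
U(q)=\int_q^1\sqrt{S_q(t)}\,dt,
\end{align*}
and set $U(1)=0$. The \emph{transfer threshold} is
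\begin{align}\label{estar}
E_*=\sup_{0\le q\le1}\big\{\GS(q)+U(q)\big\}.
\end{align}
In this formula, all models have a common component of squared norm $q$, which earns $\GS(q)$ on the shared task. Fine-tuning spends the remaining $1-q$ and earns $U(q)$.

\begin{theorem}\label{main}
Consider the model of Section III with $m=o(d)$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $K=K(\epsilon,\xi_0,\xi_1)$ such that, w.h.p., some $K$-Lipschitz selection satisfies $F(\lambda,\vartheta(\lambda))\ge E_*-\epsilon$ for all $\lambda\in\Lambda$.
\item[(b)] There is $C_0=C_0(\xi_0,\xi_1)$ such that, if $m\ge C_0\,n\,\epsilon^{-4}\log(2/\epsilon)$, then w.h.p. $\mathcal E_n\le E_*+\epsilon$.
\item[(c)] W.h.p., $|\mathcal E_m-\OPT|\le\epsilon$.
\end{enumerate}
In particular, $\mathcal E_n\to E_*$ in probability whenever $1\le n=o(m)$.
\end{theorem}

The proof occupies the rest of this section. We start with a dual description of $U$. For a smooth, positive, nonincreasing function $z$ on $\R$, put
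\begin{align*}
V_z(p,q)=\frac{1-p}2\,z(q)\xi_1'(q)+\frac12\int_q^1\Big(\frac1{z(t)}+z(t)\xi''(t)\Big)dt .
\end{align*}

\begin{lemma}\label{dual}
For $q<1$ there is $\bar q\in[q,1]$ such that $S_q=s(q)$ on $[q,\bar q]$, $S_q=\xi''$ on $(\bar q,1]$, and
\begin{align}\label{mass}
\int_q^1(S_q-\xi'')\,dt=\xi_1'(q).
\end{align}
Moreover, $U(q)=\inf_zV_z(0,q)$ for all $q\in[0,1]$.
\end{lemma}
\begin{proof}
If $\xi_1'(q)=0$, convexity of $\xi'$ gives $s(q)=\xi''(q)$, and we take $\bar q=q$. Otherwise the ratio defining $s(q)$ diverges as $t\downarrow q$, so it has a minimizer $\bar q\in(q,1]$. The first-order condition gives $\xi''(\bar q)\le s(q)$, with equality if $\bar q<1$. Since $\xi''$ is nondecreasing, $S_q$ has the stated form. The identity $s(q)(\bar q-q)=\xi'(\bar q)-\xi_0'(q)$ is \eqref{mass}.

For nonincreasing $z$, \eqref{mass} gives $z(q)\xi_1'(q)\ge\int_q^1z(S_q-\xi'')$. Therefore
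\begin{align*}
V_z(0,q)\ge\frac12\int_q^1\Big(\frac1z+zS_q\Big)dt\ge U(q).
\end{align*}
The function $z=(S_q+\eta)^{-1/2}$ is constant on $[q,\bar q]$, so it makes the first inequality an equality. It gives $V_z(0,q)\le\int_q^1\sqrt{S_q+\eta}$. Extend it by constants outside $[q,1]$, mollify, and let $\eta\downarrow0$. For $q=1$, use small constant functions $z$.
\end{proof}

As an example, let $\xi_0\equiv0$ and $\xi'(0)=0$. Each $V_z(0,\cdot)$ is nonincreasing, so $E_*=U(0)=\int_0^1\sqrt{\xi''}$. This is the value $\ALG$ of \cite{subag,hs1}.

\subsection{Reaching the Threshold by Transfer}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
\emph{Step 1: the schedule.}
Choose $q_0<1$ with $\xi_1'(q_0)>0$ and $\GS(q_0)+U(q_0)>E_*-\epsilon/4$. These restrictions exclude only $q=1$ and possibly $q=0$, and they do not lower the supremum. At $q=1$ this follows from continuity of $\GS$ and $U\ge0$. If $\xi_1'(0)=0$, use also $U(q)\ge\int_q^1\sqrt{\xi''}\to U(0)$ as $q\downarrow0$.

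Write $S=S_{q_0}$ and define
\begin{align*}
p(q)=1-\frac1{\xi_1'(q)}\int_q^1(S-\xi'')\,dt,\qquad q_0\le q\le1 .
\end{align*}
This function is $C^1$ and nondecreasing. It has $p(1)=1$, and $p(q_0)=0$ by \eqref{mass}. Differentiating $p\xi_1'$ gives
\begin{align}\label{sched}
\xi_0''+p\,\xi_1''+p'\xi_1'=S .
\end{align}
For a large constant $T$, set $h=(1-q_0)/T$ and
\begin{align*}
q_t=q_0+th,\quad p_t=p(q_t),\quad\delta_t=p_{t+1}-p_t,\quad
\sigma_t^2=\xi_0''(q_t)+p_t\xi_1''(q_t),\quad\gamma_t^2=\xi_1'(q_t).
\end{align*}

\emph{Step 2: polynomial filters.}
There are polynomials $P_t$ satisfying
\begin{align}
\gamma_t^2\int P_t(\sigma_tx)^2\,d\mu&=h,\label{f1}\\
\gamma_t^2\int\Big(\frac{\sigma_tx}2P_t(\sigma_tx)^2+\sqrt{\delta_t}\,P_t(\sigma_tx)\Big)d\mu&\ge\sqrt{\sigma_t^2h^2+\gamma_t^2\delta_th}-h^2.\label{f2}
\end{align}
If $\sigma_t=0$, take $P_t=\sqrt h/\gamma_t$. Otherwise write $\varphi(x)=\gamma_tP_t(\sigma_tx)$. The orthonormal polynomials $\chi_j$ of $\mu$ obey $x\chi_j=\chi_{j+1}+\chi_{j-1}$, with $\chi_0=1$ and $\chi_{-1}=0$. For $0\le a<1$, the function $\varphi=\sqrt{h(1-a^2)}\sum_ja^j\chi_j$ therefore satisfies \eqref{f1}. It makes the left side of \eqref{f2} equal to
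\begin{align*}
\sigma_tha+\gamma_t\sqrt{\delta_th(1-a^2)} .
\end{align*}
The supremum over $a$ is the square root in \eqref{f2}. Choose $a$ nearly optimal, truncate the series and renormalize.

\emph{Step 3: the iteration.}
Draw auxiliary independent fields $B_0,\dots,B_{T-1}$ with mixture $\xi_1$, and use the same ones for all weights. For $\lambda\in\Lambda$, put
\begin{align*}
D_t=B_t+\sqrt{\delta_t}\Big(\sum_j\lambda^jH_j-\sum_{b<T}\sqrt{\delta_b}\,B_b\Big),\qquad
F_t=H_0+\sum_{b<t}\sqrt{\delta_b}\,D_b .
\end{align*}
Since $\sum_t\delta_t=1$, the coefficient vectors of $D_0,\dots,D_{T-1}$ with respect to $H_1,\dots,H_m,B_0,\dots,B_{T-1}$ are orthonormal. For fixed $\lambda$, the $D_t$ are thus independent fields with mixture $\xi_1$, independent of $H_0$. The field $F_t$ has mixture $\xi_0+p_t\xi_1$, and $F_T=F(\lambda,\cdot)$.

Let $\theta^0$ maximize $H_0$ on $\|\theta\|^2=q_0$. This point is transferred to every subproblem, which then runs
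\begin{align}\label{iter}
u^t=P_t\big(\nabla^2F_t(\theta^t)\big)\nabla D_t(\theta^t),\qquad
\theta^{t+1}=\proj_\B(\theta^t+u^t)
\end{align}
and outputs $\vartheta(\lambda)=\theta^T$.

\emph{Step 4: one weight.}
Fix $\lambda$ and assume inductively that $\|\theta^t\|^2\approx q_t$. Condition on $H_0,D_0,\dots,D_{t-1}$. This fixes $\theta^t$, $\nabla F_t(\theta^t)$ and $A=\nabla^2F_t(\theta^t)$. By Lemma~\ref{reg}, their norms are bounded except with exponentially small probability. The vector $g=\nabla D_t(\theta^t)$ is conditionally a centered Gaussian with covariance
\begin{align*}
\big(\xi_1'(\|\theta^t\|^2)I+\xi_1''(\|\theta^t\|^2)\,\theta^t\otimes\theta^t\big)/d .
\end{align*}
The quantities $D_t(\theta^t)$, $\langle u^t,\theta^t\rangle$ and $\langle u^t,\nabla F_t(\theta^t)\rangle$ are conditionally centered Gaussians of variance $O(1/d)$. Each is therefore $\approx0$.

For any fixed polynomial $P$, the Hanson--Wright inequality and Lemma~\ref{semi} give
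\begin{align*}
\langle g,P(A)g\rangle\approx\gamma_t^2\int P(\sigma_tx)\,d\mu .
\end{align*}
Lemma~\ref{semi} holds at all points at once, so the dependence of $\theta^t$ on $F_t$ is harmless. By \eqref{f1}, $\|u^t\|^2\approx h$. Hence $\|\theta^t+u^t\|^2\approx q_{t+1}\le1$, the projection moves the point by a distance $\approx0$, and the induction continues.

Likewise, $\frac12\langle u^t,Au^t\rangle+\sqrt{\delta_t}\langle g,u^t\rangle$ is $\approx$ the left side of \eqref{f2}. Expand $F_t$ to second order and $D_t$ to first order at $\theta^t$. Up to terms that are $\approx0$,
\begin{align*}
F_{t+1}(\theta^{t+1})-F_t(\theta^t)\ge h\sqrt{\sigma_t^2+\gamma_t^2\delta_t/h}-h^2-C\big(h^{3/2}+\sqrt{\delta_t}\,h\big).
\end{align*}
Since $\delta_t\le h\max p'$, the subtracted terms sum to $O(\sqrt h)$. By \eqref{sched}, the sum of the main terms tends to $U(q_0)$ as $T\to\infty$. Also $F_0(\theta^0)\approx\GS(q_0)$. For a large constant $T$ we conclude that
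\begin{align}\label{one}
\mathbb P\big(F(\lambda,\vartheta(\lambda))<E_*-3\epsilon/4\big)\le e^{-cd}.
\end{align}
This probability depends on neither $\lambda$ nor $m$.

\emph{Step 5: all weights.}
Apply Lemma~\ref{reg} to $H_0$ and to the $m+T$ other fields. The coefficient vectors of $D_t$ and $F_t-H_0$ have norm at most one and are $1$-Lipschitz in $\lambda$. Their gradients and Hessians are therefore bounded and Lipschitz in $(\lambda,\theta)$. A fixed polynomial is Lipschitz in operator norm on bounded sets of matrices. So each step of \eqref{iter} is Lipschitz, and $\vartheta$ is $K$-Lipschitz with $K$ independent of $d$ and $m$. Finally, apply \eqref{one} on a net of $\Lambda$ with small fixed mesh. The net has $e^{O(m)}=e^{o(d)}$ points, and the Lipschitz bounds extend the estimate to $\Lambda$ at a cost of $\epsilon/4$.
\end{proof}

Once $\theta^0$ is known, each weight needs a number of gradients and Hessian-vector products that depends only on $\epsilon$ and the mixtures. Finding $\theta^0$ is a global optimization, which we do not claim to be efficient. It is done once for all weights.

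\subsection{A Topological Bound for Selections}

The next lemma is deterministic. For a concave function it would follow by averaging the models at $\ell$ orthogonal weights. It shows that a limited number of convex directions does not change the conclusion, even when those directions vary from point to point.

\begin{lemma}\label{top}
Let $\phi$ be a smooth function on $\R^m\times\R^d$. Suppose that $\nabla^2\phi$ has at most $k$ positive eigenvalues whenever $\|\lambda\|<1$ and $\|\theta\|<1$. If $\ell$ is prime and $m>n\ell(k+1)$, then any $n$ selections satisfy
\begin{align*}
\min_{\lambda\in\Lambda}\max_{i\le n}\phi(\lambda,\vartheta_i(\lambda))\le\max\big\{\phi(\lambda,\theta):\|\lambda\|\le\ell^{-1/2},\ \theta\in\B\big\}.
\end{align*}
\end{lemma}

We recall the topology that is needed \cite[Sec.~6.2]{matousek}. Let $J_b$ be the set of tuples $(x_1,\dots,x_\ell)$ of nonnegative vectors in $\R^b$ with disjoint supports and $\sum_a\|x_a\|_1=1$. This is the $b$-fold join of $\mathbb Z_\ell$, which acts on it by cyclic shifts. For a metric $\mathbb Z_\ell$-space $X$, the genus $\gen X$ is the least $b$ for which a continuous equivariant map $X\to J_b$ exists. It has the following properties.
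\begin{itemize}
\item $\gen J_b=b$. This is the Borsuk--Ulam theorem for $\mathbb Z_\ell$.
\item If $X$ maps equivariantly to a free $\mathbb Z_\ell$-CW complex of dimension at most $b-1$, then $\gen X\le b$. This holds because $J_b$ is $(b-2)$-connected.
\item If finitely many invariant open sets $O_i$ cover $X$, then $\gen X\le\sum_i\gen O_i$. To see this, concatenate the maps, weighted by an invariant partition of unity.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{top}]
Let $c$ be the right side, and suppose that the left side is larger. By uniform continuity, there is $\tau\in(0,1)$ such that the open sets
\begin{align*}
\Lambda_i=\{\lambda\in\Lambda:\phi(\tau\lambda,\tau\vartheta_i(\lambda))>c\},\qquad i=1,\dots,n,
\end{align*}
cover $\Lambda$.

\emph{Step 1: good tuples form a set of small genus.}
Let $\Omega$ be the open set of tuples $(\lambda_a,\theta_a)_{a\le\ell}$ in $(\R^m\times\R^d)^\ell$ such that
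\begin{align*}
\|\lambda_a\|<1,\quad\|\theta_a\|<1,\quad\phi_a:=\phi(\lambda_a,\theta_a)>c\quad\text{for all }a,\qquad\Big\|\sum_a\lambda_a\Big\|^2<\ell .
\end{align*}
A tuple fixed by the cyclic shift would have $\|\lambda_1\|<\ell^{-1/2}$ and $\phi_1>c$, contrary to the definition of $c$. Since $\ell$ is prime, the action on $\Omega$ is free and $\Omega/\mathbb Z_\ell$ is a manifold. Consider the invariant function
\begin{align*}
\psi=-\sum_a\log\big[(\phi_a-c)(1-\|\lambda_a\|^2)(1-\|\theta_a\|^2)\big]-\log\Big(\ell-\Big\|\sum_a\lambda_a\Big\|^2\Big).
\end{align*}
Every factor under a logarithm is bounded above, so the sublevel sets of $\psi$ are compact. Dropping positive semidefinite terms gives
\begin{align*}
\nabla^2\psi\succeq2I-\bigoplus_a\frac{\nabla^2\phi(\lambda_a,\theta_a)}{\phi_a-c}.
\end{align*}
Thus, at every point, $\nabla^2\psi\succeq2I$ on a subspace of codimension at most $\ell k$.

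Morse functions are dense in the strong topology on any manifold \cite[Ch.~6]{hirsch}. Choose one on $\Omega/\mathbb Z_\ell$ whose lift $\tilde\psi$ satisfies $|\tilde\psi-\psi|<1$ and $\|\nabla^2\tilde\psi-\nabla^2\psi\|<1$ everywhere. It has compact sublevel sets, and all its critical points have index at most $\ell k$. By \cite[Thm.~3.5]{milnor}, a manifold with such a function has the homotopy type of a CW complex of dimension at most $\ell k$. Pull the covering $\Omega\to\Omega/\mathbb Z_\ell$ back to this complex. The result is a free $\mathbb Z_\ell$-complex of the same dimension, to which $\Omega$ maps equivariantly. Hence $\gen\Omega\le\ell k+1$.

\emph{Step 2: the selections give a cover of $J_m$.}
Let $\pi=(\pi_1,\dots,\pi_n)$ be a partition of unity on $\Lambda$ subordinate to the $\Lambda_i$. Extend it continuously to the nonnegative orthant by $\Pi(x)=\|x\|\pi(x/\|x\|)$ and $\Pi(0)=0$. Define invariant open subsets of $J_m$ by
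\begin{align*}
O_0&=\{\Pi(x_1),\dots,\Pi(x_\ell)\text{ are not all equal}\},\\
O_i&=\{x_a\ne0\text{ and }x_a/\|x_a\|\in\Lambda_i\text{ for all }a\},\qquad1\le i\le n .
\end{align*}
These sets cover $J_m$. Indeed, outside $O_0$ the common value of the $\Pi(x_a)$ is nonzero, and if its $i$-th coordinate is positive then the tuple lies in $O_i$.

On $O_0$, subtract from the vectors $\Pi(x_a)$ their mean and normalize. This is an equivariant map to a sphere of dimension $n(\ell-1)-1$ with a free action. So $\gen O_0\le n(\ell-1)$.

On $O_i$ with $i\ge1$, the vectors $\lambda_a=x_a/\|x_a\|$ are orthonormal, because their supports are disjoint. The tuple $(\tau\lambda_a,\tau\vartheta_i(\lambda_a))_a$ therefore lies in $\Omega$. This is an equivariant map, so $\gen O_i\le\ell k+1$. Altogether,
\begin{align*}
m=\gen J_m\le n(\ell-1)+n(\ell k+1)=n\ell(k+1),
\end{align*}
which is a contradiction.
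\end{proof}

\subsection{No Better Score with Few Selections}

To apply Lemma~\ref{top}, we control the Hessian of $F$ jointly in the weights and the parameters. At a point $(\lambda,\theta)$, write
\begin{align*}
p=\|\lambda\|^2,\quad q=\|\theta\|^2,\quad\sigma^2=\xi_0''(q)+p\xi_1''(q),\quad\gamma^2=\xi_1'(q).
\end{align*}
For a direction $w=(v,u)\in\R^m\times\R^d$, put
\begin{align*}
R(w)=2\|u\|\sqrt{\sigma^2\|u\|^2+\gamma^2\|v\|^2}.
\end{align*}

\begin{lemma}\label{curv}
Let $k=\lceil C_1\epsilon^{-2}\log(2/\epsilon)\rceil$, with $C_1=C_1(\xi_0,\xi_1)$ large. W.h.p., at every point with $p,q\le1$, every $(k+1)$-dimensional subspace of $\R^m\times\R^d$ contains a unit vector $w$ with $\nabla^2F[w,w]\le R(w)+\epsilon$.
\end{lemma}
\begin{proof}
First fix the point and restrict to $u\perp\theta$. By \eqref{law}, the form $\nabla^2F[w,w]$ has the law of
\begin{align*}
X(w)=\sigma\,u^TWu+2\gamma\,u^TZv,
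\end{align*}
where $Z$ is independent of $W$ and has independent $N(0,1/d)$ entries.

For $y=(y_0,y')\in\R^{1+m}$, let $Y(y)=\max_{\|e\|=1}(y_0e^TWe+2e^TZy')$. For unit $y$, the increments of this process in $e$ have variance
\begin{align*}
\frac4d\Big(y_0^2\big(1-\langle e,e'\rangle^2\big)+\|y'\|^2\|e-e'\|^2\Big)\le\frac4d\|e-e'\|^2 .
\end{align*}
The Sudakov--Fernique inequality gives $\E Y(y)\le2$, and $Y(y)$ concentrates with variance parameter $4/d$. Let $Y_*=\max_{\|y\|=1}Y(y)$. Since $Y$ is sublinear, $Y_*$ is at most $(1-\eta)^{-1}$ times the maximum on an $\eta$-net. Hence
\begin{align*}
\E(Y_*-2)_+\le\frac{2\eta+C\sqrt{(m+1)\log(3/\eta)/d}}{1-\eta}.
\end{align*}
As $m=o(d)$ and $\eta$ is arbitrary, the left side tends to zero. Taking $y=(\sigma\|u\|,\gamma v)$ shows that $X(w)\le Y_*R(w)/2$. Therefore $\E\max_{\|w\|=1}(X(w)-R(w))\le o(1)$, uniformly in the point.

Let $\Sigma$ be the maximum of $\sum_{i\le k}(X(w_i)-R(w_i))$ over orthonormal vectors $w_i=(v_i,u_i)$ in $\R^m\times\theta^\perp$. Then $\E\Sigma\le o(1)$. The matrices $\sum u_iu_i^T$ and $\sum u_iv_i^T$ are blocks of an orthogonal projector of rank $k$, so
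\begin{align*}
\operatorname{Var}\sum_iX(w_i)=\frac{2\sigma^2}d\Big\|\sum_iu_iu_i^T\Big\|_F^2+\frac{4\gamma^2}d\Big\|\sum_iu_iv_i^T\Big\|_F^2\le\frac{Ck}d .
\end{align*}
Gaussian concentration gives $\mathbb P(\Sigma>k\epsilon/2)\le\exp(-k\epsilon^2d/C)$ for large $d$. Every $(k+1)$-dimensional subspace contains $k$ orthonormal vectors with $u_i\perp\theta$. So if $\Sigma\le k\epsilon/2$, the conclusion holds at this point with $\epsilon/2$ in place of $\epsilon$.

On the event of Lemma~\ref{reg}, moving the point by $\delta\le1$ changes $\nabla^2F$ by at most $C\delta$. It changes $R$ on unit vectors by at most $C\sqrt\delta$. It thus suffices to treat a net of mesh $\epsilon^2/C$, which has at most $(C/\epsilon^2)^{2d}$ points. The union bound succeeds when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
The potentials $V_z$ cancel the curvature in Lemma~\ref{curv}. On $[0,1]^2$ we have $V_z\ge0$ and
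\begin{align*}
-2\partial_pV_z=z\gamma^2,\qquad
-2\partial_qV_z=\frac1z+z\sigma^2-(1-p)z'\xi_1'\ge\frac1z+z\sigma^2,
\end{align*}
with $z$ and $z'$ evaluated at $q$. The inequality of arithmetic and geometric means gives
\begin{align}\label{cancel}
2\partial_pV_z\|v\|^2+2\partial_qV_z\|u\|^2\le-\frac{\|u\|^2}z-z\big(\sigma^2\|u\|^2+\gamma^2\|v\|^2\big)\le-R(w).
\end{align}

Different values of $q$ call for different functions $z$, so we combine several. By Lemma~\ref{dual}, continuity and compactness of $[0,1]$, there are $z_1,\dots,z_b$ with
\begin{align*}
\GS(q)+\min_iV_{z_i}(0,q)\le E_*+\epsilon\qquad\text{for all }q\in[0,1].
\end{align*}
Put $V=-\beta^{-1}\log\big(b^{-1}\sum_ie^{-\beta V_{z_i}}\big)$, where $\beta>\epsilon^{-1}\log b$. Then $\min_iV_{z_i}\le V\le\min_iV_{z_i}+\epsilon$. The gradient of $V$ is a convex combination of the gradients of the $V_{z_i}$. So on $[0,1]^2$ the function $V$ is nonnegative and nonincreasing in $p$, and $2\partial_pV\|v\|^2+2\partial_qV\|u\|^2\le-R(w)$ by \eqref{cancel}. Define
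\begin{align*}
\phi(\lambda,\theta)=F(\lambda,\theta)+V(\|\lambda\|^2,\|\theta\|^2)+\epsilon\big(2-\|\lambda\|^2-\|\theta\|^2\big).
\end{align*}
Then $\phi\ge F$ when $p,q\le1$. For a unit vector $w$ with $v\perp\lambda$ and $u\perp\theta$,
\begin{align*}
\nabla^2\phi[w,w]=\nabla^2F[w,w]+2\partial_pV\|v\|^2+2\partial_qV\|u\|^2-2\epsilon\le\nabla^2F[w,w]-R(w)-2\epsilon .
\end{align*}
If $\nabla^2\phi$ had $k+3$ positive eigenvalues, it would be positive definite on a $(k+1)$-dimensional space of such vectors. Lemma~\ref{curv} rules this out w.h.p., so there are at most $k+2$.

Choose a prime $\ell\in[\epsilon^{-2},4\epsilon^{-2}]$. For large $C_0$ we have $m>n\ell(k+3)$. Lemma~\ref{top}, Lemma~\ref{reg} and \eqref{gs} now give, w.h.p.,
\begin{align*}
\mathcal E_n\le\max_{\|\lambda\|\le\epsilon,\ \theta\in\B}\phi(\lambda,\theta)\le\max_q\{\GS(q)+V(0,q)\}+C\epsilon\le E_*+(C+2)\epsilon .
\end{align*}
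Replacing $\epsilon$ by $\epsilon/(C+2)$ and enlarging $C_0$ completes the proof.
\end{proof}

\subsection{Reaching the Optimum with $m$ Selections}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The upper bound follows from \eqref{gs}. For the lower bound, note that $\Lambda$ is homeomorphic to a simplex of dimension $m-1$. Triangulate it with mesh $\eta$ and take the barycentric subdivision. Color each vertex by the dimension of the face of which it is the barycenter. There are $m$ colors, and no simplex repeats a color.

For a vertex $v$, let $t_v(\lambda)$ be its barycentric coordinate, and let $\theta_v$ maximize $F(v,\cdot)$ on $\B$. Set
\begin{align*}
\vartheta_i(\lambda)=\sum_{v\text{ of color }i}\min\{1,m\,t_v(\lambda)\}\,\theta_v .
\end{align*}
At most one term is nonzero, so this is a selection. Every $\lambda$ has a vertex with $t_v(\lambda)\ge1/m$, and the selection of that color returns $\theta_v$. By Lemma~\ref{reg}, $F(\lambda,\theta_v)\ge F(v,\theta_v)-C\eta$. Take $\eta$ small and use \eqref{gs}.
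\end{proof}

\section{Applications}

\subsection{A Critical Task Correlation}

Let all losses be homogeneous of degree $r\ge3$, with
\begin{align}\label{puremodel}
\xi_0(q)=\rho q^r,\qquad\xi_1(q)=(1-\rho)q^r,\qquad0\le\rho<1 .
\end{align}
Then $\rho$ is the correlation between two subproblems with orthogonal weights. The law of a single subproblem does not depend on $\rho$. Its algorithmic threshold is $\ALG=2\sqrt{(r-1)/r}$, which is strictly below $\OPT$ \cite{abc}. Any score below $\ALG$ can be reached in polynomial time without transfer \cite{subag}.

\begin{theorem}\label{pure}
In the model \eqref{puremodel}, let $\kappa=\sqrt{1-\ALG^2/\OPT^2}$ and
\begin{align*}
\rho_c=\frac{1-\kappa}{(1+\kappa)^{r-1}}\Big(1+\frac{r\kappa}{r-2}\Big)^{r-2}.
\end{align*}
Then $0<\rho_c<1$. If $\rho\le\rho_c$, then $E_*=\ALG$. If $\rho>\rho_c$, then
\begin{align*}
\ALG<E_*\le\OPT-\frac{1-\rho}2(\OPT-\ALG).
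\end{align*}
\end{theorem}
\begin{proof}
Write $\Gamma=\GS+U$. By homogeneity, $\GS(q)=\sqrt\rho\,q^{r/2}\OPT$. The function
\begin{align*}
\Delta(\tau)=1-\rho\tau^{r-1}-(r-1)(1-\tau)
\end{align*}
increases strictly from $2-r$ to $1-\rho$ on $[0,1]$. Let $\tau$ be its root. The $t$-derivative of the ratio defining $s(q)$ has the sign of $-\Delta(q/t)$. Hence $\bar q=\min\{1,q/\tau\}$ in Lemma~\ref{dual}.

For $q\le\tau$, integration gives $U(q)=\ALG+\bar q^{\,r/2}\big[(1-\tau)\sqrt{r(r-1)}-\ALG\big]$. Therefore
\begin{align}\label{low}
\Gamma(q)-\ALG=(q/\tau)^{r/2}\big(\Gamma(\tau)-\ALG\big),\qquad0\le q\le\tau .
\end{align}
For $q\ge\tau$, put $x=1-q$ and $y=1-\rho q^{r-1}$. Then $y\ge(r-1)x$, with equality at $q=\tau$, and
\begin{align}\label{high}
U(q)=\sqrt{rxy},\qquad\Gamma(q)=\OPT\sqrt{(1-x)(1-y)}+\sqrt{rxy}.
\end{align}
On $(\tau,1)$, differentiation gives
\begin{align*}
qU'-\frac r2U=-\frac{\sqrt r\,(y+(r-1)x)}{2\sqrt{xy}}\le-\sqrt{r(r-1)}=-\frac r2\ALG .
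\end{align*}
So $(\Gamma(q)-\ALG)/q^{r/2}$ is nonincreasing on $[\tau,1]$. Together with \eqref{low}, this shows that $E_*\ge\ALG$, with strict inequality exactly when $\Gamma(\tau)>\ALG$.

Now take $x=1-\tau$, which lies in $(0,1/(r-1)]$. By \eqref{high}, the condition $\Gamma(\tau)>\ALG$ reads
\begin{align*}
\OPT\sqrt{\Big(1-\frac{rx}2\Big)^2-\Big(\frac{(r-2)x}2\Big)^2}>\ALG\Big(1-\frac{rx}2\Big).
\end{align*}
Since $rx<2$, this is equivalent to $x<x_c:=2\kappa/(r-2+r\kappa)$. Note that $0<x_c<1/(r-1)$. The equation $\Delta(\tau)=0$ says that $\rho=(1-(r-1)x)/(1-x)^{r-1}$. This expression decreases strictly from $1$ to $0$ on $[0,1/(r-1)]$, and it equals $\rho_c$ at $x_c$. This locates the transition.

For the upper bound, use $\sqrt{(1-x)(1-y)}\le1-(x+y)/2$ in \eqref{high}. The condition $y\ge(r-1)x$ also gives $\sqrt{rxy}\le\ALG\,(x+y)/2$. Since $x+y\ge1-\rho$, the bound holds for $q\ge\tau$. By \eqref{low}, it holds for all $q$.
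\end{proof}

For $r=3$, the known value of $\OPT$ is about $1.657$ \cite{abc} and $\ALG$ is about $1.633$. This makes $\rho_c$ about $0.92$. So, with many tasks, the subproblems may share $90\%$ of their variance and still admit no continuous family that beats $\ALG$ by a fixed margin at every weight.

\subsection{Multi-Task Gradient Descent}

Let $\lambda_1,\dots,\lambda_N\in\Lambda$ be \emph{$\eta$-dense}, meaning that the open balls of radius $\eta$ around them cover $\Lambda$. Call $i$ and $j$ neighbors if $\|\lambda_i-\lambda_j\|<2\eta$. Divide the subproblems into $n$ groups. With fixed scalar transfer coefficients and a projection onto $\B$, the transfer phase of \cite{bai} is
\begin{align}\label{mtgd}
\theta_i^{t+1}=\proj_\B\Big(\sum_jM_{ij}\theta_j^t+\alpha\nabla_\theta F(\lambda_i,\theta_i^t)\Big),
\end{align}
where $M$ is row-stochastic. Let $\nu_b$ be the largest $\ell_1$ distance between rows $i$ and $j$ of $M^b$, over neighbors $i,j$ in the same group. It measures how well $b$ transfers mix neighboring models.

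\begin{corollary}\label{pop}
Under the assumptions of Theorem~\ref{main}(b), w.h.p. the following holds for all $N$, all $\eta$-dense weights and all divisions into $n$ groups. If $\theta_1,\dots,\theta_N\in\B$ satisfy $\|\theta_i-\theta_j\|\le\delta$ for all neighbors in the same group, then
\begin{align*}
\min_iF(\lambda_i,\theta_i)\le E_*+\epsilon+C(\delta+\eta).
\end{align*}
The iterates of \eqref{mtgd} satisfy this with $\delta=\nu_b+C\alpha b$, for every initialization in $\B$ and all $t\ge b\ge1$.
\end{corollary}
\begin{proof}
Let $\pi_1,\dots,\pi_N$ be a partition of unity subordinate to the balls. For each group $I$, define the selection
\begin{align*}
\vartheta_I(\lambda)=\frac{\sum_{i\in I}\pi_i(\lambda)\theta_i}{\max\{1/n,\ \sum_{i\in I}\pi_i(\lambda)\}}.
\end{align*}
At each $\lambda$, some group has total weight at least $1/n$. For that group, $\vartheta_I(\lambda)$ is a convex combination of the models of mutual neighbors. It is therefore within $\delta$ of some $\theta_i$ with $\|\lambda-\lambda_i\|<\eta$. Lemma~\ref{reg} gives $\mathcal E_n\ge\min_iF(\lambda_i,\theta_i)-C(\delta+\eta)$, and Theorem~\ref{main}(b) applies.

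In \eqref{mtgd} the average already lies in $\B$. Hence $\theta_i^{t+1}=\sum_jM_{ij}\theta_j^t+e_i^t$ with $\|e_i^t\|\le C\alpha$. Unrolling $b$ steps gives the stated $\delta$.
\end{proof}

The bound holds even if every model starts at its global optimum, so transfer can strictly lower the worst score. It is sharp for populations: sampling the selection of Theorem~\ref{main}(a) gives $\delta=2K\eta$ and scores of at least $E_*-\epsilon$. We do not claim that \eqref{mtgd} itself reaches $E_*$. The corollary also does not cover long separate training after transfer has been switched off.

\subsection{Pre-Training and Fine-Tuning}

Theorem~\ref{main}(b) concerns the worst weight. For Lipschitz procedures it extends to a typical subproblem. Let $\omega$ consist of $H_0$ and an independent random seed, and let $G$ be the vector of Gaussian coefficients of $H_1$. A \emph{$K$-stable rule} is a measurable map $\mathcal A(\omega,G)\in\B$ such that
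\begin{align*}
\|\mathcal A(\omega,G)-\mathcal A(\omega,G')\|\le K\|G-G'\|/\sqrt d\qquad\text{for all }\omega,G,G'.
\end{align*}
This is the Lipschitz condition of \cite{hs1}, imposed on the new task only. Pre-training on $H_0$ is unrestricted. The score of the rule is $(H_0+H_1)(\mathcal A(\omega,G))$.

\begin{theorem}\label{fine}
Fix $\epsilon\in(0,1)$. If $K^2=o(d/\log d)$, then any sequence of $K$-stable rules has score at most $E_*+\epsilon$ w.h.p. Conversely, there are rules with $K=K(\epsilon,\xi_0,\xi_1)$ whose score is at least $E_*-\epsilon$ w.h.p.
\end{theorem}
\begin{proof}
Let $\mathcal R$ be the closed convex set of vectors $G$ whose field satisfies the bounds of Lemma~\ref{reg}. By Cauchy--Schwarz, replacing $G$ by $G'$ changes the field and its first two derivatives on $\B$ by at most $C\|G-G'\|/\sqrt d$.

For the first claim, condition on an $\omega$ for which $H_0$ satisfies Lemma~\ref{reg}. On $\mathcal R$, the score is a $C(K+1)/\sqrt d$-Lipschitz function of $G$. Let $Q$ be its McShane extension to all $G$, which has the same Lipschitz constant. Let $\bar Q(\omega)$ be the Gaussian mean of $Q$. Then
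\begin{align*}
\mathbb P\big(|Q(G)-\bar Q(\omega)|>\epsilon\ \big|\ \omega\big)\le2\exp\Big(-\frac{\epsilon^2d}{C(K+1)^2}\Big),
\end{align*}
which decays faster than any power of $d$.

Take a constant $m$ large enough for Theorem~\ref{main}(b) with $n=1$. Let $G_j$ be the coefficient vector of $H_j$. Then $G_\lambda=\sum_j\lambda^jG_j$ is standard Gaussian for each $\lambda\in\Lambda$. W.h.p., all $G_\lambda$ lie in $\mathcal R$, and $\lambda\mapsto G_\lambda$ is $d^C$-Lipschitz. A union bound over a net of polynomial size shows that, w.h.p., $Q(G_\lambda)\ge\bar Q(\omega)-2\epsilon$ for all $\lambda\in\Lambda$.

The map $\lambda\mapsto\mathcal A(\omega,G_\lambda)$ is a selection with score $Q(G_\lambda)$. Theorem~\ref{main}(b) therefore gives $\bar Q(\omega)\le E_*+3\epsilon$ w.h.p. So the rule has score at most $E_*+4\epsilon$ w.h.p., and we rescale $\epsilon$.

For the converse, project $G$ onto $\mathcal R$ and run \eqref{iter} with $m=1$, using the $B_t$ as the seed. Output $0$ if $H_0$ or the $B_t$ violate Lemma~\ref{reg}. These modifications are inactive w.h.p. The argument of Step 5 in Section IV-B shows that the rule is $K$-stable with constant $K$.
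\end{proof}

When $\xi_0\equiv0$, this gives another proof of the single-species spherical Lipschitz hardness theorem of \cite{hs1,hs2}, for polynomial mixtures and the stated range of $K$.

\section{Conclusion}

We have determined the best score compatible with the premise that nearby weights have nearby models, for spherical spin glass losses with one shared task and many independent tasks. The threshold \eqref{estar} is approached by one global optimization of the shared task followed by Lipschitz fine-tuning. Exceeding it by a fixed margin at every weight requires a number of continuous selections proportional to the number of tasks. For homogeneous losses of degree at least three, the threshold exceeds that of separate efficient training exactly above a critical correlation.

The results concern training loss and weighted sums in a random model. It remains open to find the exact value for a small fixed number of tasks, and to treat Tchebycheff scalarization. Lemma~\ref{top} uses no randomness, so it may also apply to network losses whose joint Hessian can be controlled.

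\end{document}
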